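# The Value of Coupling in Reward Transfer: A Product Law for Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward transfer uses expert demonstrations from a source environment and reward-free logs from a target environment to learn a target policy. We determine how its minimax regret depends on the shift $\Delta$ between the environments. Let $R_n$ be the minimax squared error with which inverse reinforcement learning (IRL) recovers the source value function from $n$ demonstrations. Under realizability and single-policy coverage, we give a coupled estimator with regret $O(\Delta^2R_n+\log N/n)$, where $N$ bounds the class sizes. It can be built on any IRL method and does not need to know $\Delta$ or $R_n$. A reduction that applies to every stationary source model shows that the product $\Delta^2R_n$ cannot be improved. The same construction shows that any method that estimates a reward from the source and then optimizes it has worst-case regret $\Omega(\min\{\Delta^2,R_n\})$, even if it plans with the exact target dynamics. Coupling therefore turns the smaller of two errors into their product. For source models without a dual function class, we obtain the minimax regret up to constants.

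## 1 Introduction

Suppose that specialists are observed in one hospital and that a treatment policy is needed for another, where patients respond somewhat differently. We could copy the specialists, at a regret of order $\Delta^2$ when the environments differ by $\Delta$. We could instead infer their reward and optimize it in the new hospital. We then pay for the error of IRL, which can decay slowly because identifying the reward involves evaluating a policy that the specialists do not follow.

Hao, van der Laan, Bibaut and Kallus (2026) formulate this problem for offline data and ask how it should be solved. They compare a *modular* method, which fits the reward and then solves the target problem, with a *coupled* method, which fits both Bellman equations together. In their local expansion, coupling removes the empirical source residual, but source sampling error remains at first order. Their regret bounds have order $n^{-1/4}$ for both methods and contain no factor that shrinks with the shift. This leaves open whether coupling can make source error second order, and how the best attainable regret depends on the shift.

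We answer both questions. Subtracting the two Bellman equations eliminates the reward. In the resulting equation, the source value function appears only through the *difference* of the two discounted transition operators. An estimator that checks both equations with the same critics inherits this cancellation. A reward fitted without the target cannot achieve it.

| Method | Worst-case regret |
|---|---|
| Estimate a reward, then optimize it exactly | $\gtrsim\min\{\Delta^2,R_n\}$ |
| Any method | $\gtrsim\Delta^2R_n$ |
| Coupling with shared critics | $\lesssim\Delta^2R_n+\log N/n$ |

**Contributions.**

- We turn any IRL estimate into a target policy whose regret is the product of the squared IRL error and the squared shift, plus a parametric term. The expert policy is unknown, and dynamics, discount and temperature may all change (Theorem 4.4).
- We prove that the product is minimax optimal, by a reduction from IRL to transfer (Theorem 5.1).
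- We prove that optimizing a source-only reward estimate cannot beat the minimum of the two errors (Theorem 5.1).
- We find the exact rate $\Delta^2(\log N/n)^\alpha+\log N/n$, with explicit $\alpha$, when no source dual class is available. Coupled regret can then be the square of the modular lower bound (Theorem 6.1).

## 2 Problem Setup: Reward Transfer under a Bounded Shift

**Environments.** The source ($k=1$) and target ($k=2$) share a state space $\mathcal S$, an action space $\mathcal A$ with at least two elements, and a reward $r$. Both spaces are finite, but no bound depends on their sizes. Environment $k$ has an unknown kernel $P_k$. Its discount $\gamma_k\in(0,1)$, temperature $\tau_k$ and positive reference policy $\pi_{k,\rm ref}$ are known. We set $\tau_1=1$ and write $\tau=\tau_2$.

**Soft control.** The value $V_k^\pi$ is the expected discounted sum of $r-\tau_k\log(\pi/\pi_{k,\rm ref})$ under $\pi$. Let $\pi_k$ be the optimal policy, $V_k$ its value, and $u_k=\tau_k\log(\pi_k/\pi_{k,\rm ref})$. They are characterized by the soft Bellman equation

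$$
r-u_k+\gamma_kP_kV_k-V_k=0\qquad\text{on }\mathcal S\times\mathcal A. \tag{1}
$$

**Data.** We observe independent datasets of $n_k$ i.i.d. transitions with $(s,a)\sim\rho_k$ and $s'\sim P_k(\cdot\mid s,a)$. Rewards are not observed. Source actions come from the expert, so $\rho_1=\rho_1^{\mathcal S}\otimes\pi_1$. The target logging policy is arbitrary. We write $\widehat{\mathbb E}_k$ and $\|\cdot\|_{n,k}$ for empirical means and empirical $L^2$ norms.

**Learning objective.** For an initial distribution $\nu$, which need not be known, let

$$
\operatorname{Reg}(\pi)=\mathbb E_{s\sim\nu}[V_2(s)-V_2^\pi(s)].
$$

### 2.1 Function classes and coverage

As in Hao et al. (2026), the reward is identified by a known anchor policy $\mu$ and a known function $g$, through $\mu r=g$. Here $(\mu h)(s)=\sum_a\mu(a\mid s)h(s,a)$.

**Assumption 2.1 (Realizability).** We are given a class $\mathcal F$ of at most $N$ tuples $f=(r^f,u_1^f,V_1^f,u_2^f,V_2^f)$ that contains the true tuple. All components are bounded in absolute value by $B\ge1$, and $u_k^f=\tau_k\log(\pi_k^f/\pi_{k,\rm ref})$ for policies $\pi_k^f$.

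Such a class is obtained from the primal classes of Hao et al. and a class for the expert policy. Their source variable is $q_1=r-g-V_1$, which determines $r$ and $V_1$. Their target $q$-function determines $u_2$ and $V_2$.

**Assumption 2.2 (Single-policy weights).** We are given a class $\mathcal W$ of at most $N$ functions $\mathcal S\times\mathcal A\to[0,\kappa]$. There are $w_1,w_2\in\mathcal W$ such that $w_1\rho_1=w_2\rho_2=:m$ and

$$
m\ \ge\ \{(1-\gamma_2)\nu+\gamma_2\,mP_2\}\otimes\pi_2. \tag{2}
$$

The discounted occupancy of $\pi_2$ satisfies (2) with equality. It therefore suffices that both datasets cover this one policy and that its two density ratios are realizable. The weight $w_2$ plays the role of the target dual of Hao et al. In place of their source dual, which solves an adjoint equation for the anchor policy, we use $w_1=w_2\rho_2/\rho_1$.

### 2.2 The shift operator

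Let $\Gamma=\gamma_2P_2-\gamma_1P_1$. We say that the *shift is at most $\Delta$* if

$$
\|\Gamma v\|_{\rho_1}\le\Delta\|v\|_{\rho_1^{\mathcal S}}\qquad\text{for all }v:\mathcal S\to\mathbb R. \tag{3}
$$

Call the source *stationary* if $\rho_1P_1=\rho_1^{\mathcal S}$. In that case, Cauchy–Schwarz gives (3) with

$$
\Delta=|\gamma_2-\gamma_1|+\max_{s,a}\chi^2\big(P_2(\cdot\mid s,a)\,\|\,P_1(\cdot\mid s,a)\big)^{1/2}.
$$

Changes of temperature or reference policy do not contribute to $\Delta$.

## 3 A Coupled Estimator with Shared Critics

The estimator starts from a pilot estimate $\widetilde V:\mathcal S\to[-B,B]$ of $V_1$, produced by any IRL method on independent data. Put

$$
\iota=\log(11N^3/\delta),\qquad \varepsilon_k^2=\iota/n_k.
$$

For $f\in\mathcal F$, define the sample residuals

$$
\zeta_k^f(s,a,s')=r^f(s,a)-u_k^f(s,a)+\gamma_kV_k^f(s')-V_k^f(s).
$$

We say that $f$ *passes the critic $l$ in environment $k$* if

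$$
\big|\widehat{\mathbb E}_k[l\,\zeta_k^f]\big|\le24B\varepsilon_k\big(\|l\|_{n,k}+\varepsilon_k\|l\|_\infty\big). \tag{4}
$$

The critics are built from the target action value measured relative to the source value:

$$
D^f=u_2^f+V_2^f-V_1^f,\qquad \varphi_{f,f'}=\exp\{(D^f-D^{f'})/\tau\}-1.
$$

A candidate $f$ *survives* if both of the following hold.

1. It fits the demonstrations: $\widehat{\mathbb E}_1u_1^f\ge\max_{f'\in\mathcal F}\widehat{\mathbb E}_1u_1^{f'}-2\varepsilon_1^2$.
2. It passes $w\varphi_{f,f'}$ in **both** environments, for all $w\in\mathcal W$ and $f'\in\mathcal F$.

Let $\widehat f$ be a survivor that minimizes $\|V_1^f-\widetilde V\|_{n,1}$, or any candidate if none survives. The output is $\widehat\pi=\pi_2^{\widehat f}$.

## 4 Structural Cancellation and Finite-Sample Guarantees

Fix a tuple $f$ as in Assumption 2.1, and let $D=u_2+V_2-V_1$. Write

$$
x=(D^f-D)/\tau,\qquad y(s)=\log\sum_a\pi_2(a\mid s)e^{x(s,a)},\qquad \varphi=e^x-1.
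$$

Then $|x|,|y|\le\beta:=6B/\tau$. Let $b_k^f=\mathbb E[\zeta_k^f\mid s,a]$ be the population residuals.

**Lemma 4.1 (Cancellation).** We have $\pi_2^f=\pi_2e^{x-y}$ and

$$
\tau(x-\gamma_2P_2y)=b_1^f-b_2^f+(u_1^f-u_1)+\Gamma(V_1^f-V_1). \tag{5}
$$

The reward error does not appear in (5). The residuals are controlled by the tests, and $u_1^f-u_1$ is a supervised learning error. The difficult quantity, $V_1^f-V_1$, is multiplied by $\Gamma$. The next lemma shows that a single critic suffices to control the left side.

**Lemma 4.2 (Coercivity).** If $m$ satisfies (2), then

$$
\langle\varphi,x-\gamma_2P_2y\rangle_m\ge\tfrac12(1-\gamma_2)e^{-\beta}\|\varphi\|_m^2.
$$

We also need a second-order performance difference bound. A bound of this type is due to Liu, Snyder and Wei (2026), and we prove the version used here.

**Lemma 4.3 (Regret conversion).** If $m$ satisfies (2) and $\bar G=2B/(1-\gamma_2)$, then

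$$
\operatorname{Reg}(\pi_2^f)\le\frac{3(\tau+\bar G)e^{2\beta}}{1-\gamma_2}\,\|\varphi\|_m^2.
$$

**Theorem 4.4 (Product bound).** Under Assumptions 2.1 and 2.2, the following hold with probability at least $1-\delta$. The true tuple survives, and every survivor satisfies

$$
\operatorname{Reg}(\pi_2^f)\le C\big\{\|\Gamma(V_1^f-V_1)\|_m^2+\varepsilon_1^2+\varepsilon_2^2\big\}. \tag{6}
$$

If the shift is at most $\Delta$, then also

$$
\operatorname{Reg}(\widehat\pi)\le C\Big\{\Delta^2\|\widetilde V-V_1\|_{\rho_1^{\mathcal S}}^2+\frac{(1+\Delta^2)\iota}{n_1}+\frac{\iota}{n_2}\Big\}. \tag{7}
$$

The constant $C$ depends only on $B,\kappa,\tau$ and $\gamma_2$.

For example, the first-stage estimator of Hao et al. has squared error $O(n^{-1/2})$ under their source assumptions. Using it as the pilot gives regret $O(\Delta^2n^{-1/2}+n^{-1})$. If only the temperature or reference policy changes, the regret is $O(n^{-1})$ for any pilot, even when the demonstrations do not cover the anchor policy.

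The gain cannot be seen in the error of the target $q$-function. That function equals $D+V_1$, so it contains the source value with coefficient one. The policy depends only on $D$.

## 5 Minimax Regret of Modular and Coupled Transfer

In this section, $n_1=n_2=n$, $\gamma_1=\gamma_2=\gamma$, $\tau=1$, and the reference policies agree. The lower bounds therefore use only a change of dynamics.

### 5.1 Source models and their risks

A *source instance* consists of a source environment, its anchor and data distribution, and a class $\mathcal F_1$ of at most $N$ triples $(r^f,u_1^f,V_1^f)$. The triples satisfy the conditions of Assumption 2.1 and $\mu r^f=g$, and one of them is the truth. The learner knows the spaces, reference policy, anchor and class.

A *source model* $\mathfrak M$ is any collection of source instances with common $\gamma,B,N$. It may encode arbitrary further assumptions. Its IRL risk is

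$$
R_n(\mathfrak M,\delta)=\inf\Big\{t:\ \text{some estimator has }\sup_{\mathfrak M}\Pr\big(\|\widehat V-V_1\|^2_{\rho_1^{\mathcal S}}>t\big)\le\delta\Big\}.
$$

Estimators may be randomized.

Fix $\kappa\ge6$. Consider all transfer problems that have their source in $\mathfrak M$, have shift at most $\Delta$, and satisfy Assumptions 2.1 and 2.2 with class sizes at most $3N$. Define $T_n(\mathfrak M,\Delta,\delta)$ over these problems in the same way as $R_n$, with regret as the loss.

A method is *modular* if it computes an arbitrary function $\widehat r$ from the source data and returns the soft-optimal target policy for $\widehat r$. Its first stage may use $\Delta$ and all the function classes. Its second stage is given $P_2$ exactly. Let $T_n^{\rm mod}$ be the minimax regret over modular methods. Behavior cloning is included, by taking $\widehat r=\log(\widehat\pi_1/\pi_{\rm ref})$.

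### 5.2 The product law

A lower bound needs decisions that depend on the source value. For a model $\mathfrak M$, let $\mathfrak M^+$ be the model obtained by attaching one-step decision states, called *probes*, to each instance (Appendix B.1). The original environment is unchanged, the class size stays the same, and $V_1$ is known on all new states.

**Theorem 5.1 (Product law).** Let $\mathfrak M$ be any model of stationary sources. For $\Delta\in(0,1]$, $\delta\in(0,1/3)$ and $n\ge12$,

$$
c\,\Delta^2R_{2n}(\mathfrak M,2\delta)\ \le\ T_n(\mathfrak M^+,\Delta,\delta)\ \le\ C\Big\{\Delta^2R_{\lfloor n/12\rfloor}(\mathfrak M,\delta/3)+\frac{\log(N/\delta)}n\Big\}, \tag{8}
$$

whereas

$$
T_n^{\rm mod}(\mathfrak M^+,\Delta,\delta)\ \ge\ c\min\{\Delta^2,\ R_n(\mathfrak M,3\delta)\}. \tag{9}
$$

Here $c,C>0$ depend only on $\gamma,B,\kappa$. The upper bound also holds for $T_n(\mathfrak M,\Delta,\delta)$, without stationarity. The lower bounds use targets with $(1-\Delta)P_1\le P_2\le(1+\Delta)P_1$.

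The theorem says when source error can be made second order. For a shift of constant size, no estimator removes it. For a small shift, coupling suppresses it by the factor $\Delta^2$, and no method does better.

The reason for (9) is that a reward that works in all nearby targets must induce a value function close to an affine transformation of $V_1$. If the slope of that transformation is far from one, the reward responds incorrectly to the shift and costs $\Delta^2$. Otherwise $V_1$ can be read off from the reward, which costs $R_n$.

## 6 Exact Rates without a Source Dual Class

Let $K(s'\mid s)=\sum_a\mu(a\mid s)P_1(s'\mid s,a)$. Fix $\Lambda\ge2$ with $\gamma^2\Lambda>1$. Let $\mathfrak M_\Lambda$ contain all source instances with

$$
\mu\le\Lambda\pi_1,\qquad \rho_1^{\mathcal S}K\le\Lambda\rho_1^{\mathcal S}.
$$

For a stationary source, the first condition implies the second. No completeness or source dual realizability is assumed. Put

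$$
\alpha=\frac{2\log(1/\gamma)}{\log\Lambda}\in(0,1),\qquad d=\lfloor\log_2N\rfloor.
$$

**Theorem 6.1 (Exact minimax regret).** Let $n\ge12$, $\log n\le N\le2^n$, $\Delta\in(0,1]$ and $\delta=1/10$. With constants that depend only on $\gamma,\Lambda,B,\kappa$,

$$
T_n(\mathfrak M_\Lambda,\Delta,\delta)\asymp\Delta^2\Big(\frac dn\Big)^\alpha+\frac dn,
\qquad
T_n^{\rm mod}(\mathfrak M_\Lambda,\Delta,\delta)\gtrsim\min\Big\{\Delta^2,\Big(\frac dn\Big)^\alpha\Big\}+\frac dn.
$$

For every $\alpha'>\alpha$, there is also a constant $\kappa_1$ such that both lower bounds hold with $\alpha'$ in place of $\alpha$, and constants depending also on $\alpha'$, under the additional anchor coverage condition

$$
(1-\gamma)\sum_{t\ge0}\gamma^t\rho_1^{\mathcal S}K^t\le\kappa_1\rho_1^{\mathcal S}.
$$

Take $\alpha\le1/2$ and $\Delta^2=(d/n)^\alpha$. The coupled estimator then has regret $O((d/n)^{2\alpha})$, while every modular method has worst-case regret $\Omega((d/n)^\alpha)$. At $\alpha=1/2$, the coupled rate is parametric.

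## 7 Related Work

**Reward ambiguity and transfer.** Potential shaping (Ng, Harada and Russell, 1999) explains why rewards that agree in one environment can disagree in another (Fu, Luo and Levine, 2018). Lemma 4.1 applies this classical idea to estimation error. Viano et al. (2020) bound the loss caused by mismatched dynamics. For a single expert, Schlaginhaufen and Kamgarpour (2024, Theorem 3.11) bound transfer loss by the larger of a source error and a squared angle between the environments. Tran et al. (2026) give transfer guarantees for multi-task IRL with known target dynamics. The closest work is Hao et al. (2026), from which we take the offline formulation and the comparison between modular and coupled methods.

**Soft control and offline value estimation.** Uehara et al. (2023) estimate soft $q$-functions at rate $n^{-1/4}$ under primal and dual realizability. Confidence sets defined by tests such as (4) follow Zanette and Wainwright (2022). Pairwise comparison of candidates goes back to Xie and Jiang (2021). Van der Laan, Syrgkanis and Kallus (2026) combine pairwise critics with occupancy weights for policy evaluation, and Lemma 4.2 is a soft-control analogue of their coercivity bound. Our lower bounds hide transition types among many states with equal values, a device of Foster et al. (2022) and Jia et al. (2024).

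**Two-stage estimation and orthogonality.** Product remainders are standard in orthogonal estimation (Chernozhukov et al., 2018), and Balakrishnan, Kennedy and Wasserman (2023) study their optimality for black-box pilots. In that literature both factors are estimation errors. Here one factor is the distance between two environments.

## 8 Conclusion

Up to a parametric term, the minimax regret of offline reward transfer is the risk of IRL multiplied by the squared shift. It is attained by testing the source and target Bellman equations with shared critics and selecting the surviving candidate closest to an IRL pilot. Estimating a reward from the source and then optimizing it attains at best the smaller of the two factors. The advantage of coupling is therefore a difference in attainable rates, and it is largest when the shift and the IRL error are comparable.

## Appendix A: Proofs for Section 4

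### A.1 Proof of Lemma 4.1

Let $z=(V_2^f-V_2)-(V_1^f-V_1)$, a function of the state. Then $e^x=(\pi_2^f/\pi_2)e^{z/\tau}$. Averaging under $\pi_2$ gives $y=z/\tau$, and hence $\pi_2^f=\pi_2e^{x-y}$.

By (1),

$$
b_k^f=(r^f-r)-(u_k^f-u_k)+\gamma_kP_k(V_k^f-V_k)-(V_k^f-V_k).
$$

Subtracting the two residuals gives

$$
b_1^f-b_2^f=\tau x-(u_1^f-u_1)-\gamma_2P_2z-\Gamma(V_1^f-V_1),
$$

which is (5). ∎

### A.2 Proof of Lemma 4.2

The function $\psi(t)=e^t-1-t$ is convex and nonnegative, and $\psi'(x)=\varphi$. With $x=x(s,a)$ and $y'=y(s')$, convexity gives

$$
\varphi\,(x-\gamma_2y')\ge(1-\gamma_2)x\varphi+\gamma_2\{\psi(x)-\psi(y')\}.
$$

We have $e^y=\pi_2e^x$ and, by Jensen's inequality, $y\ge\pi_2x$. Hence $\psi(y)\le\pi_2\psi(x)$, and (2) implies

$$
\gamma_2\int P_2\psi(y)\,dm\le\int\psi(x)\,dm.
$$

Therefore

$$
\langle\varphi,x-\gamma_2P_2y\rangle_m\ge(1-\gamma_2)\int\{x\varphi-\psi(x)\}\,dm=(1-\gamma_2)\int(xe^x-e^x+1)\,dm.
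$$

The function $t\log t-t+1$ and its derivative vanish at $t=1$. Its second derivative is at least $e^{-\beta}$ on $(0,e^\beta]$. The last integrand is thus at least $e^{-\beta}\varphi^2/2$. ∎

### A.3 Proof of Lemma 4.3

For any policy $\pi$, average (1) under $\pi$ and subtract the evaluation equation for $V_2^\pi$. The function $G=V_2-V_2^\pi$ then satisfies

$$
G=\tau\operatorname{KL}(\pi\|\pi_2)+\gamma_2\pi P_2G. \tag{10}
$$

For $\pi=\pi_2^f$, the first term lies in $[0,2B]$, so $0\le G\le\bar G$.

Fix a state and write $\chi^2=\chi^2(\pi\|\pi_2)$ there. Draw an action and a next state $s'$. Let $X=G(s')$ with probability $\gamma_2$, and $X=0$ otherwise. Let $\varsigma^2$ be the variance of $X$ when the action comes from $\pi_2$. By (10), Cauchy–Schwarz and $\operatorname{KL}\le\chi^2$,

$$
|G-\mathbb E_{\pi_2}X|\le\tau\chi^2+\chi\varsigma.
$$

The map $\Phi(t)=t+t^2/\bar G$ is 3-Lipschitz on $[0,\bar G]$, so

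$$
\begin{aligned}
\Phi(G)&\le\mathbb E_{\pi_2}\Phi(X)-\varsigma^2/\bar G+3\tau\chi^2+3\chi\varsigma\\
&\le\gamma_2\pi_2P_2\Phi(G)+3(\tau+\bar G)\chi^2.
\end{aligned}
$$

Moreover, $\chi^2=e^{-2y}\operatorname{Var}_{\pi_2}(e^x)\le e^{2\beta}\pi_2\varphi^2$. Iterate the inequality for $\Phi(G)$, integrate against $\nu$, and use $G\le\Phi(G)$. The claim follows because iterating (2) shows that $m$ dominates the normalized discounted occupancy of $\pi_2$. ∎

### A.4 Concentration

For $|X|\le b$, Bernstein's inequality gives

$$
|\widehat{\mathbb E}_kX-\mathbb EX|\le\sqrt{2\mathbb EX^2}\,\varepsilon_k+\tfrac43b\varepsilon_k^2
$$

outside an event of probability $2e^{-\iota}$. Apply this to $l\zeta_k^f$, using $|\zeta_k^f|\le4B$, and to $l^2$. We obtain

$$
\big|\widehat{\mathbb E}_k[l\zeta_k^f]-\langle l,b_k^f\rangle_{\rho_k}\big|\le6B\varepsilon_k(\|l\|_{\rho_k}+\varepsilon_k\|l\|_\infty)
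$$

and

$$
\|l\|_{\rho_k}\le2\|l\|_{n,k}+3\varepsilon_k\|l\|_\infty,\qquad
\|l\|_{n,k}\le2\|l\|_{\rho_k}+3\varepsilon_k\|l\|_\infty. \tag{11}
$$

On these events the true tuple passes (4), since its population residuals vanish. Any $f$ that passes satisfies

$$
|\langle l,b_k^f\rangle_{\rho_k}|\le102B\varepsilon_k(\|l\|_{\rho_k}+\varepsilon_k\|l\|_\infty). \tag{12}
$$

For the likelihood test, let $H_f^2=\mathbb E_{\rho_1}(e^{(u_1^f-u_1)/2}-1)^2$. Then $\mathbb E_{\rho_1}e^{(u_1^f-u_1)/2}=1-H_f^2/2$. Markov's inequality, applied to the product over the sample, gives

$$
\widehat{\mathbb E}_1(u_1^f-u_1)\le2\varepsilon_1^2-H_f^2
$$

for all $f$, outside an event of probability $Ne^{-\iota}$. The truth therefore passes the likelihood test, and every candidate that passes has $H_f^2\le4\varepsilon_1^2$. Since $|t|\le2(1+B)|e^{t/2}-1|$ for $t\ge-2B$, such a candidate satisfies

$$
\|u_1^f-u_1\|_{\rho_1}\le4(1+B)\varepsilon_1. \tag{13}
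$$

### A.5 Proof of Theorem 4.4

Condition on the pilot. Apply Appendix A.4 to all triples $(f,f',w)$ in both environments, and apply (11) also to the functions $V_1^f-\widetilde V$. The total failure probability is at most $(8N^3+3N)e^{-\iota}\le\delta$. On the complementary event, the truth survives.

Let $f$ be a survivor and take $f'$ to be the truth, so that $\varphi_{f,f'}=\varphi$. In environment $k$, use the critic $w_k\varphi$. It satisfies

$$
\langle w_k\varphi,b_k^f\rangle_{\rho_k}=\langle\varphi,b_k^f\rangle_m,\qquad
\|w_k\varphi\|_{\rho_k}\le\sqrt\kappa\|\varphi\|_m,\qquad
\|w_k\varphi\|_\infty\le\kappa e^\beta.
$$

Take the inner product of (5) with $\varphi$ under $m$. By Lemma 4.2, (12), (13) and $m\le\kappa\rho_1$,

$$
\|\varphi\|_m^2\le C\|\varphi\|_m\big\{\varepsilon_1+\varepsilon_2+\|\Gamma(V_1^f-V_1)\|_m\big\}+C(\varepsilon_1^2+\varepsilon_2^2).
$$

Solving this quadratic inequality and applying Lemma 4.3 proves (6).

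Let $e=\|\widetilde V-V_1\|_{\rho_1^{\mathcal S}}$. Because the truth survives, the choice of $\widehat f$ and (11) give

$$
\|V_1^{\widehat f}-V_1\|_{\rho_1^{\mathcal S}}\le e+2\|V_1-\widetilde V\|_{n,1}+6B\varepsilon_1\le5e+18B\varepsilon_1.
$$

Finally, $\|\Gamma v\|_m\le\sqrt\kappa\,\Delta\|v\|_{\rho_1^{\mathcal S}}$ for every $v$, so (7) follows from (6). ∎

## Appendix B: Proofs for Section 5

### B.1 Attaching probes

Fix a stationary source instance with state space $\mathcal S$, state distribution $\rho$ and value $V$. Fix an action $a_0$, an integer $M$, and labels $\ell\in\{-1,1\}^M$. Add two *poles* $\oplus,\ominus$ and a *probe* $(s,i)$ for each $s\in\mathcal S$ and $i\in[M]$. On the new states, the anchor is $a_0$. The reference policy gives $a_0$ probability $1/2$ and is uniform on the other actions.

The poles are absorbing, with reward $\pm(1-\gamma)B$ for every action. Their values are $\pm B$.

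Let $\mathsf P_s(p,v)$ be the law that moves to $s$ with probability $p$, and to $\oplus,\ominus$ with probabilities $(1-p\pm v/B)/2$. The mean next value under this law is $pV(s)+v$. At probe $(s,i)$, action $a_0$ has reward zero and law $\mathsf P_s(0,0)$. Every other action has reward $-\gamma V(s)/4$ and law $\mathsf P_s(p_i,v_{s,i})$, where

$$
p_i=\frac{2+\ell_i}8,\qquad v_{s,i}=-\frac{\ell_iV(s)}8.
$$

The mean next value is $V(s)/4$ for either label. By (1), every probe has value zero, and the expert follows the reference policy there. Extend $g$ to the new states by the reward of $a_0$.

Let $\nu=\rho\otimes\operatorname{Unif}[M]$ on the probes. The new state distribution is the equal mixture of $\rho$, $\nu$ and the uniform law on the poles. Extend each candidate by the same formulas, with its own value function in place of $V$. The extended class is realizable, bounded by $B$, and independent of $\ell$. The model $\mathfrak M^+$ consists of these instances, for all $M$ and $\ell$.

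**Three targets.** Put $\epsilon=\Delta/8$ and $\rho_2=\rho_1$. Each target differs from the source only for actions other than $a_0$ at the probes.

| Target | Transition law | Optimal log-odds against $a_0$ |
|---|---|---|
| $0$ | $\mathsf P_s(p_i+\epsilon,\ v_{s,i})$ | $\gamma\epsilon V(s)$ |
| $\pm$ | $\mathsf P_s(p_i,\ v_{s,i}\pm\epsilon B)$ | $\pm\gamma\epsilon B$ |

Away from the probes, the optimal policy and value are those of the source.

**The shift.** Each changed probability is at least $1/8$ in the source and changes by at most $\epsilon$. Hence $(1-\Delta)P_1\le P_2\le(1+\Delta)P_1$. The affected state-action pairs have total mass $1/6$. For any function $h$ of the state,

$$
\|\Gamma h\|_{\rho_1}^2\le\frac{\epsilon^2}3\Big\{\|h\|_\rho^2+\frac{h(\oplus)^2+h(\ominus)^2}2\Big\}\le\epsilon^2\|h\|^2_{\rho_1^{\mathcal S}},
$$

so (3) holds.

**The weights.** Let $m=m^{\mathcal S}\otimes\pi_2$, where $m^{\mathcal S}$ equals $(1-\gamma)\nu$ on the probes, $\rho$ on $\mathcal S$, and $1$ at each pole. The probes have no inflow. By stationarity, the discounted inflow to $\mathcal S$ is at most $\{\gamma+\gamma(1-\gamma)\}\rho\le\rho$. The discounted inflow to each pole is at most $\gamma+\gamma(1-\gamma)\le1$. Thus (2) holds, and $m/\rho_1\le6$.

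The functions $u_2$, $V_2$ and $m/\rho_1$ depend only on the true source triple and the choice of target. The first two are bounded by $B$. Listing them for each source candidate and each of the three targets gives classes $\mathcal F$ and $\mathcal W$ of size at most $3N$, independent of $\ell$.

**Simulation.** Draw the labels independently and uniformly. If the probe indices in a sample are distinct, each label is used once. The sampled transitions then have the label-averaged law, in which $(p_i,v_{s,i})$ is replaced by $(1/4,0)$. This law does not involve $V$.

One sample from the original instance therefore suffices to simulate one label-averaged source or target sample. With probability $1/3$ each, we keep it, use its state to form a probe, or draw a pole. For up to $2n$ samples, the simulation has total variation error at most $2n^2/M$.

**Regret at the probes.** Let $\widehat p$ and $p^\star$ be the probabilities that a policy and the optimal policy avoid $a_0$. By (10) and Pinsker's inequality,

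$$
\operatorname{Reg}\ge2\,\mathbb E_\nu(\widehat p-p^\star)^2. \tag{14}
$$

Below, $\operatorname{sig}(z)=1/(1+e^{-z})$.

### B.2 The lower bound in (8)

Suppose that a method has regret at most $t$ with probability at least $1-\delta$ on every problem. Run it on target $0$. For each probe $(s,i)$, choose $\widehat V(s,i)\in[-B,B]$ so that $\operatorname{sig}(\gamma\epsilon\widehat V(s,i))$ is closest to $\widehat p(s,i)$. Projection onto an interval containing $p^\star$ cannot increase the distance to $p^\star$, so

$$
|\widehat p-p^\star|\ge\operatorname{sig}'(B)\,\gamma\epsilon\,|\widehat V(s,i)-V(s)|.
$$

Set $\widehat V(s)=M^{-1}\sum_i\widehat V(s,i)$. By (14) and Jensen's inequality, $\|\widehat V-V\|_\rho^2\le Ct/\Delta^2$ with probability at least $1-\delta$.

This holds for every $\ell$, and hence for random $\ell$. Take $M\ge2n^2/\delta$ and replace the data by their simulation from $2n$ original samples. The failure probability becomes at most $2\delta$. Hence $R_{2n}(\mathfrak M,2\delta)\le Ct/\Delta^2$. ∎

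### B.3 The modular lower bound (9)

Suppose that a modular method has regret at most $t$ with probability at least $1-\delta$ on every problem. Targets $+$ and $-$ have the same source and the same classes, so we may use the same $\widehat r$ for both. With probability at least $1-2\delta$, both regrets are at most $t$.

**The planner's error.** Let $W$ be the soft-optimal value for $\widehat r$ on $\mathcal S\cup\{\oplus,\ominus\}$. No transition leaves this set. Given $\widehat r$, the function $W$ thus depends on neither the labels nor the choice of target. Define

$$
\lambda=\frac{W(\oplus)-W(\ominus)}{2B},\qquad \bar W(s)=W(s)-\frac{W(\oplus)+W(\ominus)}2,
$$

$$
z_0(s,i)=\log\sum_{a\ne a_0}2\pi_{\rm ref}(a\mid s,i)\,e^{\widehat r((s,i),a)}-\widehat r((s,i),a_0).
$$

Both $\lambda$ and $z_0$ can be computed from $\widehat r$, because the poles are absorbing.

In target $\pm$, the planner's log-odds against $a_0$ at probe $(s,i)$ are

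$$
z_0+\gamma\{p_i\bar W(s)+\lambda(v_{s,i}\pm\epsilon B)\}.
$$

They differ from the optimal log-odds by $X+\ell_iY\pm U$, where

$$
X=z_0+\frac{\gamma\bar W}4,\qquad Y=\frac{\gamma(\bar W-\lambda V)}8,\qquad U=\gamma(\lambda-1)\epsilon B.
$$

By (14), with $c_0=2\operatorname{sig}'(B+1)^2$,

$$
\operatorname{Reg}_\pm\ge c_0L_\pm,\qquad L_\pm:=\mathbb E_\nu\min\{1,(X+\ell_iY\pm U)^2\}.
$$

**Separating the three terms.** At each probe, one of the four combinations of label and target makes the absolute error equal to $|X|+|Y|+|U|$. Put

$$
Z=\mathbb E_\nu\min\{1,(|X|+|Y|+|U|)^2\}.
$$

Draw the labels uniformly, and condition on the source data and on $\widehat r$. The labels of unobserved indices remain independent and uniform, and at most $n$ indices are observed. The sum $L_++L_-$ is an average over $i$ of terms in $[0,2]$, each depending on one label. The unobserved indices contribute conditional mean at least $Z/2-n/M$. By Hoeffding's inequality,

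$$
L_++L_-\ge Z/2-n/M-M^{-1/4}
$$

with probability at least $1-e^{-\sqrt M/2}$. Consequently,

$$
Z\le4t/c_0+o(1) \tag{15}
$$

with probability at least $1-2\delta-o(1)$. The $o(1)$ terms tend to zero as $M\to\infty$, uniformly over $\mathfrak M$.

**Recovering the value.** If $4t/c_0\ge(\gamma\epsilon/2)^2$, then $t\ge c\Delta^2$ and we are done. Otherwise, for large $M$, (15) gives

$$
\min\{1,U^2\}\le Z<(\gamma\epsilon/2)^2,
$$

and therefore $\lambda>1/2$.

When $\lambda>1/2$, let $\widehat V(s,i)$ be $-4z_0(s,i)/(\gamma\lambda)$, clipped to $[-B,B]$. Otherwise set it to zero. Since $z_0+\gamma\lambda V/4=X-2Y$, on the event (15) we have

$$
|\widehat V(s,i)-V(s)|\le\min\{2B,\ 8|X-2Y|/\gamma\}.
$$

Averaging over $i$ gives an estimator with $\|\widehat V-V\|_\rho^2\le CZ\le C't+o(1)$.

This estimator uses only source data, which can be simulated from $n$ original samples. For large $M$, its total failure probability is at most $3\delta$. Letting $M\to\infty$ proves $R_n(\mathfrak M,3\delta)\le C't$. ∎

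### B.4 The upper bound in (8)

Reserve $\lceil n/2\rceil$ source samples. Those that start in $\mathcal S$ are i.i.d. samples from the original instance. By Chernoff's inequality, there are at least $n/12$ of them with probability at least $1-e^{-n/48}$.

If $e^{-n/48}>\delta/3$, the bound is immediate, because every candidate has regret at most $2B/(1-\gamma)$. Otherwise, apply to these samples an estimator whose risk is arbitrarily close to $R_{\lfloor n/12\rfloor}(\mathfrak M,\delta/3)$. Clip it to $[-B,B]$ and extend it by the known values on the new states. Theorem 4.4, applied to the remaining data at level $\delta/3$, gives the bound. For $\mathfrak M$ itself, all reserved samples can be used directly. ∎

## Appendix C: Proofs for Section 6

### C.1 An upper bound on the IRL risk

Discard the source candidates that violate $\mu\le\Lambda\pi_1^f$. Let $c_j=2B\gamma^j$. For each pair $f,f'$, put $v=V_1^f-V_1^{f'}$ and

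$$
\phi_j=\operatorname{sign}(v)\,(|v|-c_j)_+.
$$

Return any $f$ that passes the likelihood test and the source critics $(\mu/\pi_1^{f'})\phi_j$, for all $f'$ and $1\le j\le\lceil\log_2n\rceil$.

Since $N\ge\log n$, Appendix A.4 applies at any fixed confidence level with $\varepsilon^2\asymp d/n$ and $\varepsilon^2\ge1/n$. We may assume $\varepsilon<1$. On the good event, the truth passes every test.

Take $f'$ to be the truth, and use norms and inner products under $\rho_1^{\mathcal S}$. Because $\mu r^f=\mu r$,

$$
\mu b_1^f=-(v-\gamma Kv)-\mu(u_1^f-u_1).
$$

Write $A_j=\|\phi_j\|$. By (12), (13) and $\mu\le\Lambda\pi_1$,

$$
\langle\phi_j,v-\gamma Kv\rangle\le C\varepsilon(A_j+\varepsilon).
$$

On the other hand, $\phi_jv=\phi_j^2+c_j|\phi_j|$ and $\gamma|Kv|\le c_j+\gamma K|\phi_{j-1}|$. Jensen's inequality and $\rho_1^{\mathcal S}K\le\Lambda\rho_1^{\mathcal S}$ then give

$$
\langle\phi_j,v-\gamma Kv\rangle\ge A_j^2-\gamma\sqrt\Lambda\,A_jA_{j-1}.
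$$

Thus $A_j\le\gamma\sqrt\Lambda\,A_{j-1}+C\varepsilon$, with $A_0=0$. Since $\gamma\sqrt\Lambda>1$,

$$
\|v\|\le c_J+A_J\le2B\gamma^J+C\varepsilon(\gamma\sqrt\Lambda)^J.
$$

Taking $J=\lceil\log_\Lambda\varepsilon^{-2}\rceil$ gives $\|v\|^2\le C\gamma^{2J}\le C(d/n)^\alpha$. The upper bound in Theorem 6.1 now follows from Theorem 5.1.

### C.2 A lower bound on the IRL risk

We use Assouad's argument in the following form. Suppose that the data laws for sign vectors differing in one coordinate are within total variation $0.1$. Under the uniform prior, any estimator misjudges an expected fraction of at least $0.45$ of the signs. It therefore misjudges more than a tenth of them with probability at least $0.35/0.9>0.3$.

**One block.** Fix a sign $\sigma$ and integers $k,M\ge1$ and $L\ge0$. Set

$$
\eta=\frac1{k+1},\qquad q=(1-\eta)^2,\qquad h_t=\gamma(\gamma q)^{L-t}.
$$

The states are a hub $o$, two terminals $z_\pm$, and chain states $(t,j,i)$ with level $0\le t\le L$, age $0\le j\le k$ and index $i\in[M]$. There are two actions. The anchor action $a_0$ has reference probability $1/\Lambda$. Set $g(z_\pm)=\pm1$, and $g=0$ elsewhere.

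Let $p_j=1-\eta$ for $j<k$, and $p_k=0$. The transitions under $a_0$ are as follows.

- For $t<L$, state $(t,j,i)$ moves to $(t+1,j+1,i)$ with probability $p_j$. Otherwise it moves to a terminal, with unconditional probabilities satisfying $\Pr(z_+)-\Pr(z_-)=(q-p_j)\sigma h_{t+1}$. This is possible because $|q-p_j|\le1-p_j$.
- States at level $L$ move to $z_\sigma$.
- The terminals and the hub move to the hub.

The function with $V(t,j,i)=\sigma h_t$, $V(z_\pm)=\pm1$ and $V(o)=0$ solves $V=g+\gamma KV$.

Under the other action, every state except the hub moves to the hub. We choose the remaining transition to make the data stationary. Give level $t$ mass $\Lambda^{-t}/12$, spread uniformly. Give each terminal mass $1/12$, and give the hub the remainder, which is at least $2/3$.

Under the reference policy, the flow from chain states into any chain state or terminal is at most the mass of that state. The deficits sum to at most $1/3$, while the non-anchor action at the hub has mass at least $1/3$. Let that action fill the deficits exactly and return to the hub otherwise.

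Set $r=V-\gamma P_1V$. Then $\mu r=g$, the expert is the reference policy, and $|r|,|V|\le1$. For given $\sigma$, the functions $r$ and $V$ depend on a chain state only through its level. The instance is stationary, and it satisfies both inequalities defining $\mathfrak M_\Lambda$. An anchor trajectory makes at most $k$ moves within the chain, so anchor coverage holds with $\kappa_1=\max\{\Lambda^k,12\}$.

**Indistinguishability.** Take $d$ disjoint blocks of mass $1/d$ each, with independent signs. The resulting class has $2^d\le N$ candidates. Rename the states within each level of each block by an independent uniform permutation. This does not change the class.

Each sample involves at most one index $i$. With probability at least $1-n^2/M$, no index occurs in two samples. The observed names are then distinct and uniformly random within levels, so they carry no further information about the signs.

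Once names are removed, ages are averaged uniformly. The average of $p_j$ is $q$, so transitions from levels below $L$ do not depend on $\sigma$. The sign affects only anchor transitions from level $L$ and the compensating flow from the hub. Each has mass $\Lambda^{-L-1}/(12d)$.

Take $L=\lceil\log_\Lambda(n/d)\rceil$ and $M$ large. The laws for neighboring sign vectors are then within total variation $1/12+n^2/M\le0.1$.

Guess each sign from the average of $\widehat V$ over level zero of its block. Each wrong guess contributes at least $h_0^2/(12d)$ to the squared error. For the resulting stationary model $\mathfrak M_0$,

$$
R_n(\mathfrak M_0,0.3)\ge\frac{h_0^2}{120}\ge c\Big(\frac dn\Big)^{\alpha_k},\qquad \alpha_k=\frac{2\log(1/(\gamma q))}{\log\Lambda}.
$$

We have $\alpha_k\downarrow\alpha$ as $k\to\infty$. When anchor coverage is not required, delete the ages and let the chain advance with probability $q=1$. The same argument then gives exponent $\alpha$.

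### C.3 Proof of Theorem 6.1

The upper bound was proved in Appendix C.1. Attaching probes preserves membership in $\mathfrak M_\Lambda$ and preserves anchor coverage, because the anchor action at a probe leads only to the poles and at most doubles their mass. Apply Theorem 5.1 to the models of Appendix C.2, built for $2n$ and for $n$ samples. This gives the lower bounds $\Delta^2(d/n)^\alpha$ and $\min\{\Delta^2,(d/n)^\alpha\}$, and their versions with $\alpha'$ under anchor coverage.

For the term $d/n$, take identical source and target environments with $d$ equally likely absorbing states and two actions. Let the anchor be $a_0$, with $g=0$, and put

$$
\pi_{\rm ref}(a_0\mid j)=\frac34,\qquad \pi_1(a_0\mid j)=\frac34+\sigma_j\theta,\qquad \theta=\frac{1-\gamma}{100}\sqrt{d/n}.
$$

Set $V_1=-u_1(\cdot,a_0)/(1-\gamma)$ and $r=u_1+(1-\gamma)V_1$. All the assumptions hold with $\nu$ uniform and $m=\rho_1=\rho_2$.

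Neighboring sign vectors give $2n$-sample laws with KL divergence at most $50n\theta^2/d\le0.005$, and hence total variation at most $0.1$. By (10) and Pinsker's inequality, each misjudged sign costs at least $2\theta^2/d$ in regret. Assouad's argument gives the lower bound $c\,d/n$. It also applies to modular methods, because the target kernel does not depend on the signs. The larger of two lower bounds is at least half their sum, which completes the proof. ∎

## Appendix D: Limitations and Future Work

The estimator enumerates finite classes, and we make no claim of computational efficiency. The constant in Theorem 4.4 is polynomial in $\kappa$, $B$, $\tau^{\pm1}$, $(1-\gamma_2)^{-1}$ and $e^{B/\tau}$. The rates in Theorem 6.1 are sharp in sample size, shift and class size, but not in these other parameters. The lower bounds concern independent transitions and equally sized datasets.

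The modular lower bound covers methods that optimize their estimated reward. A second stage that deliberately departs from this optimum is outside its scope. Finally, as in Hao et al. (2026), the anchor and the source temperature are assumed to be correctly specified.
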